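# JOINT LINEARIZATION FLOOR: TWO SLOW LAYERS CAN RESIST EVERY WELL-CONDITIONED FEATURE MAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernelized Dynamics Pruning (KDP) replaces a block of near-identity residual layers by linear maps on one shared, learned feature space. Its theory states that the error for a single layer can be made arbitrarily small. We show that this fails for two layers once the features are kept from degenerating.

We construct two Lipschitz layers of step size $\eta\le1$ on an invariant torus whose optimal mean squared linearization error, relative to the feature variance, is $\Theta(\eta^2/\kappa)$. Here $\kappa$ bounds the ratio of the average to the smallest eigenvalue of the feature covariance. The optimum ranges over all measurable feature maps of every finite dimension, and the constants are absolute. On this block, whitened features cannot beat deleting the layers by more than a factor of 11 in root mean square error.

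A floor of order $\eta^2$ is also generic. Suppose that the dimension is at least two, the data have a Lipschitz log-density, and the features are bounded with a fixed lower bound on their normalized covariance. Then the floor holds for all small $\eta$ on an open dense set of pairs of smooth Pre-Norm layers. A single injective layer with atomless data has no such floor.

## 1 INTRODUCTION

Neighboring layers of a language model often compute similar representations. KDP (Anonymous, n.d.) interprets this as slow dynamics and compresses a block by learning a feature map $\varphi$ and matrices $\mathbf A_i$ with $\varphi(\mathbf h_i)\approx\mathbf A_i\varphi(\mathbf h_{i-1})$. Its Lemma 1 states that suitable Fourier features make the error of one layer arbitrarily small. Its Theorem 2 deduces an advantage over linear regression in the original space.

Two issues separate that theory from the method. First, the method shares one feature map among several layers, while the lemma concerns one layer. Second, constant features have zero error. Appendix F of KDP notes this danger, but the lemma does not exclude it. We therefore ask: *How accurately can one non-degenerate feature map linearize several slow layers?*

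The closest known obstructions do not answer this question. They concern particular kernels (Ikeda et al., 2019; Gonzalez et al., 2021), exact regular embeddings and their learned limits (Liu et al., 2023; Katayama & Susuki, 2026), or a dictionary fixed in advance (Krishnan & Deka, 2026). They leave open that a larger or less regular feature map makes the error negligible. Appendix B discusses this literature.

To our knowledge, ours are the first lower bounds for this loss that hold uniformly over well-conditioned measurable feature maps of all finite dimensions. We contribute the following:

- For an explicit two-layer block on a torus, we determine the optimal relative error at every conditioning level, up to absolute constants (Theorem 1).
- For the same block, we drop the conditioning assumption. At a fixed step size and a fixed operator norm bound $B\ge2$, the optimal error decays polynomially in the feature dimension and no faster (Theorem 2).
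- For bounded, well-conditioned features and data on $\mathbb R^d$, $d\ge2$, with a Lipschitz log-density, we prove a floor of order $\eta^2$ for generic pairs of smooth, sufficiently slow layers (Theorem 3). The layers need not preserve any measure.

## 2 PRELIMINARIES & THEORETICAL ANALYSIS

### 2.1 PROBLEM SETUP & CONDITIONING

**Two-Layer Block.** Let $\mathbf h_0\sim\mu$ on $\mathbb R^d$. For $i=1,2$, let $\mathbf h_i=F_i(\mathbf h_{i-1})$, where

$$F_i(\mathbf h)=\mathbf h+\eta f_i(\mathrm{Norm}(\mathbf h)),\qquad \mathrm{Norm}(\mathbf h)=\frac{\mathbf h}{\sqrt{\epsilon_0+\|\mathbf h\|^2/d}}. \tag{1}$$

This is RMS normalization with its usual constant $\epsilon_0>0$. It maps $\mathbb R^d$ diffeomorphically onto an open ball and has bounded derivatives of every order.

**Joint Loss.** A feature map is any Borel map $\varphi:\mathbb R^d\to\mathbb R^M$ with finite second moments along the block. Define

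$$L_B(\varphi)=\inf_{\|\mathbf A_i\|_{\rm op}\le B,\ \mathbf b_i}\ \sum_{i=1}^2\mathbb E\|\varphi(\mathbf h_i)-\mathbf A_i\varphi(\mathbf h_{i-1})-\mathbf b_i\|^2,\qquad L=L_\infty. \tag{2}$$

This is the population version of the squared-error term in the KDP objective. Allowing offsets only strengthens our lower bounds. The Fourier features of KDP have $M=2m$ and $\|\varphi\|=1$.

**Conditioning.** Let $\mathbf C_\varphi$ be the covariance of $\varphi(\mathbf h_0)$. When $\mathbf C_\varphi\neq0$, put

$$R_B(\varphi)=\frac{L_B(\varphi)}{\operatorname{tr}\mathbf C_\varphi},\qquad R=R_\infty,\qquad \kappa(\varphi)=\frac{\operatorname{tr}\mathbf C_\varphi}{M\lambda_{\min}(\mathbf C_\varphi)}\in[1,\infty].$$

These quantities are unchanged by rescaling $\varphi$. Whitened features have $\kappa(\varphi)=1$, and $\kappa(\varphi)$ never exceeds the usual condition number.

### 2.2 TWO SHEARS ON A SLOW MANIFOLD

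Let $d$ be a multiple of 4, and let $\mu$ be uniform on the torus of points

$$\mathbf h=(\cos x_j,\sin x_j,\cos y_j,\sin y_j)_{j\le d/4}.$$

Let $s$ be the $2\pi$-periodic triangle wave with $s(y)=|y|-\pi/2$ on $[-\pi,\pi]$. The **shear block** acts on every pair of angles by

$$F_1(x,y)=(x+\eta s(y),\,y),\qquad F_2(x,y)=(x,\,y+\eta s(x)). \tag{3}$$

Both layers preserve $\mu$ and satisfy $\|F_i(\mathbf h)-\mathbf h\|\le\frac\pi2\eta\|\mathbf h\|$. On the torus, $\mathrm{Norm}$ is multiplication by a constant. Hence (3) has the form (1), with branches that depend on $\eta$ but are Lipschitz uniformly in $d$ and $\eta\le1$.

### 2.3 THEORETICAL RESULTS

All proofs are in Appendix C.

**Theorem 1 (Sharp Linearization Floor).** *Consider the shear block.*

*(a) For every $\eta>0$, every $M$ and every feature map,*

$$L(\varphi)\ \ge\ \frac{\eta^2}{16(2+\eta)^2}\,M\lambda_{\min}(\mathbf C_\varphi). \tag{4}$$

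*(b) The map $\varphi(\mathbf h)=\mathbf h$ is whitened. With $\mathbf A_1=\mathbf A_2=\mathbf I$, its relative loss is at most $\pi^2\eta^2/12$.*

*(c) There is an absolute constant $C$ such that, for $0<\eta\le1$ and $\kappa\ge1$,*

$$\frac{\eta^2}{144\,\kappa}\ \le\ \inf_{M\ge1}\ \inf_{\kappa(\varphi)\le\kappa}R(\varphi)\ \le\ \frac{C\eta^2}{\kappa}.$$

*The upper bound is achieved with $M\le2d$ by a map that is injective on the torus.*

The predictor in (b) simply deletes both layers. Since $\sqrt{12\pi^2}<11$, no whitened feature map improves its relative root mean square error by a factor of 11. Any larger gain requires directions of small variance, and $2d$ features already obtain the full gain up to a constant.

The next theorem allows arbitrarily small variances. It uses the feature dimension and the operator norm, which are parameters of KDP's own error bound.

**Theorem 2 (Dimension–Norm Trade-off).** *Consider the shear block with $0<\eta\le1$. There is an absolute constant $C$ such that, for $B\ge1$, every $\varphi:\mathbb R^d\to\mathbb R^M$ with $\mathbf C_\varphi\ne0$ satisfies*

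$$R_B(\varphi)\ \ge\ \eta^2(2M)^{-C(1+\eta^{-1}\log B)}.$$

*For $B\ge2$ and every $M$, some such $\varphi$ satisfies $R_B(\varphi)\le2(M/4)^{1-2\log_2B}$.*

Powers of $B$ stay bounded over $1/\eta$ layers when $B=1+O(\eta)$. In that regime the exponent in the lower bound is independent of $\eta$ and $d$.

We now leave the explicit example. Give $C^\infty(\mathbb R^d,\mathbb R^d)$ the topology of locally uniform convergence of all derivatives.

**Theorem 3 (Generic Linearization Floor).** *Let $d\ge2$ and $\kappa\ge1$, and let $\mu$ have a positive density whose logarithm is Lipschitz. There is an open dense set of pairs $(f_1,f_2)\in C^\infty(\mathbb R^d,\mathbb R^d)^2$, each of which admits $c,\eta_0>0$ with the following property. For all $0<\eta\le\eta_0$, all $M$, and all feature maps with*

$$\|\varphi\|\le1\ \text{everywhere},\qquad \mathbf C_\varphi\succeq\frac{\mathbf I}{\kappa M}, \tag{5}$$

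*the block (1) satisfies $L(\varphi)\ge c\eta^2$.*

For $\kappa>1$ the order $\eta^2$ is optimal. Indeed, (5) then admits a Lipschitz feature, such as a steep clipped ramp at the median of one coordinate, and $\mathbf A_i=\mathbf I$ gives it loss $O(\eta^2)$.

Any distribution meets the density assumption after convolution with a density proportional to $e^{-\|\mathbf h\|/\sigma}$, for any $\sigma>0$. One-hidden-layer networks with a smooth non-polynomial activation are dense in $C^\infty$ (Pinkus, 1999, Theorem 4.1). So every pair of smooth branches can be approximated by such networks for which the floor holds.

Two layers are necessary for these results.

**Proposition 1 (No Floor for One Layer).** *Let $\mu$ be atomless, and let $F:\mathbb R^d\to\mathbb R^d$ be Borel and injective. For every $M$ and $\varepsilon\in(0,1)$ there is a feature map with $\|\varphi\|=1$, $\mathbf C_\varphi\succeq(1-\varepsilon)\mathbf I/M$ and $\mathbb E_\mu\|\varphi(F(\mathbf h))-\varphi(\mathbf h)\|^2\le\varepsilon$.*

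## 3 OBSTRUCTIONS TO JOINT LINEARIZATION

### 3.1 FROM FEATURES TO PROJECTIONS

Let $V\subset L^2(\mu)$ be spanned by the constant function and the coordinates of $\varphi$. Let $P$ be the orthogonal projection onto $V$. Write $U_Fu=u\circ F$, and measure how much a bounded operator $U$ leaks out of $V$ by

$$\Delta(U)=\|(I-P)UP\|_{\rm HS}.$$

**Lemma 1 (Subspace Leakage).**

*(a) If $U_F$ is bounded, then $\mathbb E_\mu\|\varphi\circ F-\mathbf A\varphi-\mathbf b\|^2\ge\lambda_{\min}(\mathbf C_\varphi)\Delta(U_F)^2$ for all $\mathbf A,\mathbf b$.*

*(b) $\Delta(UU')\le\Delta(U)\|U'\|+\|U\|\Delta(U')$. If $U$ is invertible, then $\Delta(U^{-1})\le\|U^{-1}\|^2\Delta(U)$.*

*(c) If $U$ is unitary, then $\|UPU^*-P\|_{\rm HS}=\sqrt2\,\Delta(U)$ and $\|UPU^*-P\|_1\le2\sqrt{\dim V}\,\Delta(U)$.*

A good feature map thus yields a projection that both layers nearly fix. For the shear block, we split the nonzero Fourier modes into two cones. The large sieve shows that anything nearly fixed by the first shear has little mass in the first cone, and likewise for the second. Both cannot hold at once.

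### 3.2 FROM GENERIC LAYERS TO RIGIDITY

Put $v_i=f_i\circ\mathrm{Norm}$. Call $(f_1,f_2)$ **generating** if, for some closed discrete set $Z$, the closure of the Lie algebra generated by $v_1,v_2$ contains every smooth vector field with compact support in $\mathbb R^d\setminus Z$.

**Lemma 2 (Dense Generation).** *Generating pairs are dense in $C^\infty(\mathbb R^d,\mathbb R^d)^2$.*

If the loss is $o(\eta^2)$, then compositions of $O(1/\eta)$ layers and their inverses still nearly preserve $V$. For a generating pair, these compositions approximate a large group of volume-preserving maps. The next lemma shows that only constants survive.

For a diffeomorphism $g$, let $W_gu=|\det g'|^{1/2}\,u\circ g$.

**Lemma 3 (Rigidity).** *Let $d\ge2$, let $O\subset\mathbb R^d$ be open with volume 1, and let $O'\subset O$ be open, connected and of full measure. Let $\mathcal G$ be the group generated by the flows of smooth divergence-free fields with compact support in $O'$.*

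*Let $\rho_n$ be positive operators of trace 1 on $L^2(O)$. Suppose that, for some $K$, we have $\operatorname{tr}(\rho_n\mathbf 1_E)\le K|E|$ for all $n$ and all Borel sets $E$. Suppose also that every $g\in\mathcal G$ is a limit of diffeomorphisms $g_n$ of $O$ with*

$$\|W_{g_n}\rho_nW_{g_n}^*-\rho_n\|_1\to0.$$

*Then $\langle1,\rho_n1\rangle\to1$.*

The difficulty is that $W_{g_n}$ need not approach $W_g$ in operator norm. The features may oscillate on a scale far finer than the distance between $g_n$ and $g$.

## 4 FURTHER ANALYSIS

**Linear accumulation over depth is unavoidable.** Applying a shear $k$ times replaces $\eta$ by $k\eta$. Consider $k$ copies of $F_1$ followed by $k$ copies of $F_2$, with $k\eta\le1$. By (4), the mean squared $k$-step errors over the two halves sum to at least $k^2\eta^2M\lambda_{\min}(\mathbf C_\varphi)/144$, for all features and operators. The accumulation factor in Theorem 1 of KDP equals $k$ at operator norm 1. By Theorem 1(b), that order cannot be improved.

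**The results concern the linearization loss.** They do not contradict the benchmark results of KDP, whose nonlinear decoder may tolerate this loss. They show that a non-degenerate version of its existence lemma cannot hold for all blocks.

**The generic theorem is less quantitative.** Its constant comes from compactness and may depend on $\kappa$, $d$, $\mu$ and the pair. We prove the sharp dependence on $\kappa$ only for the shear block. The density assumption excludes exactly Gaussian tails, and we do not show that any particular trained model lies in the generic set.

## 5 CONCLUSION

Slow dynamics need not become more accurately linear in a shared, well-conditioned feature space. For two explicit layers the optimal relative loss is $\Theta(\eta^2/\kappa)$, however many features are allowed. Under the assumptions of Theorem 3, the order $\eta^2$ is generic. Explicit constants for generic layers remain open, as does the sharp dependence on $\eta$ of the exponent in Theorem 2.

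## REFERENCES

A. Agrachev and A. Sarychev. Control on the manifolds of mappings with a view to the deep learning. *J. Dyn. Control Syst.*, 28, 2022.

Anonymous. KDP: Simplifying representation dynamics in kernel space. Manuscript under review, n.d.

M. E. B. Bekka. Amenable unitary representations of locally compact groups. *Invent. Math.*, 100, 1990.

A. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

H. O. Cordes. On compactness of commutators of multiplications and convolutions, and boundedness of pseudodifferential operators. *J. Funct. Anal.*, 18, 1975.

C. Cuchiero, M. Larsson, and J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.*, 2, 2020.

J. DeWitt and D. Dolgopyat. Conservative coexpanding on average diffeomorphisms. arXiv:2503.06855, 2025.

T. Elgindi, K. Liss, and J. Mattingly. Optimal enhanced dissipation and mixing for a time-periodic, Lipschitz velocity field on $\mathbb T^2$. Preprint, 2023.

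H. Furstenberg. Noncommuting random products. *Trans. Amer. Math. Soc.*, 108, 1963.

O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *J. Comput. Syst. Sci.*, 22, 1981.

P. Gérard. Microlocal defect measures. *Comm. Partial Differential Equations*, 16, 1991.

E. Gonzalez, M. Abudia, M. Jury, R. Kamalapurkar, and J. A. Rosenfeld. The kernel perspective on dynamic mode decomposition. arXiv:2106.00106, 2021.

M. B. Hastings and A. W. Harrow. Classical and quantum tensor product expanders. arXiv:0804.0011, 2008.

M. Ikeda, I. Ishikawa, and Y. Sawano. Composition operators on reproducing kernel Hilbert spaces with analytic positive definite functions. arXiv:1911.11992, 2019.

N. Katayama and Y. Susuki. On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems. arXiv:2611.20438, 2026.

S. Kayal and A. Dashti. Decoding transformer dynamics via Koopman subspaces. arXiv:2611.29113, 2026.

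K. G. Krishnan and S. A. Deka. Policy-conditioned Koopman representations for parameterized closed-loop systems. arXiv:2611.18451, 2026.

Z. Liu, N. Ozay, and E. D. Sontag. Properties of immersions for systems with multiple limit sets with implications to learning Koopman embeddings. arXiv:2312.17045, 2023.

G. A. Margulis. Explicit constructions of concentrators. *Problemy Peredachi Informatsii*, 9, 1973.

H. L. Montgomery and R. C. Vaughan. The large sieve. *Mathematika*, 20, 1973.

A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8, 1999.

L. Tartar. H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations. *Proc. Roy. Soc. Edinburgh A*, 115, 1990.

# APPENDIX

## A PRELIMINARIES

Hilbert spaces are complex. We write $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$ for the Hilbert–Schmidt and trace norms, and $L^2_0$ for the mean-zero functions. Smooth maps converge locally uniformly with all derivatives unless stated otherwise. In this topology, the diffeomorphisms of an open set form a metrizable topological group.

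**Large Sieve** (Montgomery & Vaughan, 1973). Let $g$ be a trigonometric polynomial with frequencies among $N$ consecutive integers. If the points $y_r$ have mutual distances at least $2\pi\delta$ modulo $2\pi$, then

$$\sum_r|g(y_r)|^2\le(N+\delta^{-1})\int_{-\pi}^{\pi}|g|^2\,\frac{dy}{2\pi}.$$

**Product Formula.** Let $\mathfrak X$ consist of the bounded smooth vector fields on $\mathbb R^d$ with all derivatives bounded. If $w_n\to w\in\mathfrak X$ in every global $C^r$ norm and $0<\tau_n\to0$, then

$$(\mathrm{id}+\tau_nw_n)^{\lfloor t/\tau_n\rfloor}\to e^{tw}\qquad(t\ge0).$$

This is convergence of Euler's method for the differential equation together with its variational equations.

Apply it to $e^{\tau w}e^{\tau w'}$ and to the group commutator of $e^{\sqrt\tau w}$ and $e^{\sqrt\tau w'}$. It follows that the fields in $\mathfrak X$ whose flows lie in a given closed group form a Lie algebra. By continuous dependence of flows, this Lie algebra is closed in $\mathfrak X$ under local convergence.

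**Compact Commutators** (Cordes, 1975). Let $a(D)$ be the Fourier multiplier with symbol $a$. If $a$ is smooth and bounded, $\nabla a\to0$ at infinity, and $\chi\in C_c^\infty$, then $[a(D),\chi]$ is compact on $L^2(\mathbb R^d)$.

**Monotonicity of the Logarithm.** Let $H,H'\ge I$ be self-adjoint with a common form domain, on which $e^{-\delta}H\le H'\le e^\delta H$. Then $-\delta\le\log H'-\log H\le\delta$ on that domain. This follows from $\log H=\int_0^\infty\big((1+t)^{-1}-(H+t)^{-1}\big)dt$, because inversion reverses order.

## B RELATED WORK

**Limits of Linear Lifting.** Ikeda et al. (2019) and Gonzalez et al. (2021) show that bounded composition operators on the Gaussian kernel space come only from affine maps. Liu et al. (2023) rule out continuous injective linearizations for a class of systems with several limit sets, and study the resulting collapse of learned embeddings. Katayama & Susuki (2026) show that an exact bilinear embedding forces a finite-dimensional Lie algebra. For generic pairs, Theorem 3 strengthens the failure of exact embedding to an error floor for merely measurable features. Krishnan & Deka (2026) study the projection error of a fixed dictionary shared among several maps, whereas we optimize over the dictionary. Empirically, Kayal & Dashti (2026) found no benefit from a Gaussian kernel lift in their models of Transformer layers.

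**Spectral Gaps.** Almost invariant finite-rank projections are the subject of Bekka's (1990) theory of amenable representations. A related passage from two-point expansion to expansion of operators appears in Hastings & Harrow (2008). Fourier cones for toral shears come from the expander constructions of Margulis (1973) and Gabber & Galil (1981). Elgindi et al. (2023) study mixing by strong triangle-wave shears. Our large-sieve estimate is explicit at every step size.

DeWitt & Dolgopyat (2025) prove perturbation-stable essential spectral gaps for volume-preserving random diffeomorphisms that expand covectors on average. This is the closest precedent for Lemma 3, which uses the same expansion mechanism, going back to Furstenberg (1963). Our limiting functional is a version of the defect measures of Tartar (1990) and Gérard (1991). Theorem 3 additionally handles non-conservative maps on a noncompact space, uniformly as they approach the identity.

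**Lie Generation and Single Maps.** Cuchiero et al. (2020) and Agrachev & Sarychev (2022) use large Lie algebras to prove that residual networks are expressive. Lemma 2 uses the device, familiar from Nash's embedding construction and from oscillatory control, of producing a smooth term from two fast oscillations. Proposition 1 is a Rokhlin-lemma phenomenon, included for comparison and proved by min-hashing (Broder, 1997).

## C PROOF

### Proof of Lemma 1

(a) Define $T:\mathbb C^M\to L^2(\mu)$ by $T\mathbf a=\mathbf a^\top(\varphi-\mathbb E\varphi)$. Then $T^*T=\mathbf C_\varphi$. Hence $TT^*\succeq\lambda_{\min}(\mathbf C_\varphi)P_0$, where $P_0$ projects onto $V\cap L_0^2$. Since $I-P$ annihilates $V$ and $U_F1=1$, the loss is at least

$$\|(I-P)U_FT\|_{\rm HS}^2\ge\lambda_{\min}(\mathbf C_\varphi)\Delta(U_F)^2.$$

(b) For the first claim, insert $P+(I-P)$ between $U$ and $U'$. For the second, let $Q$ project onto $UV$. Since $P$ and $Q$ have equal rank and $Q=UPU^{-1}Q$,

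$$\|(I-Q)P\|_{\rm HS}=\|(I-P)Q\|_{\rm HS}\le\Delta(U)\|U^{-1}\|.$$

Now use $(I-P)U^{-1}P=(I-P)U^{-1}(I-Q)P$.

(c) Expanding the square gives the identity. The inequality follows because $UPU^*-P$ has rank at most $2\dim V$. ∎

### Proof of Theorem 1

**One pair of angles.** Let $u_1,u_2$ be the composition operators of (3) on $L^2(\mathbb T^2)$, with normalized measure. Among the modes $e^{\mathrm i(kx+ly)}$, let

- $\Pi_1$ project onto those with $k\ne0$ and $-1<l/k\le1$;
- $\Pi_2$ project onto those with $l\ne0$ and $-1\le k/l<1$.

These two sets partition the nonzero modes. We claim that for all $a>0$, $|z|=1$ and $G\in L^2(\mathbb T^2)$,

$$\|\Pi_iG\|^2\le\frac{2+\eta}{\eta a}\Big(a^2\|G\|^2+\|zu_iG-G\|^2\Big). \tag{6}$$

The two cases have the same proof, so take $i=1$. Both $u_1$ and $\Pi_1$ preserve the $x$-frequency, so fix $k\ne0$ and regard $G$ as a function of $y$. Then $u_1$ multiplies by $e^{\mathrm ik\eta s(y)}$, and $g=\Pi_1G$ has frequencies among $2|k|$ consecutive integers. Put

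$$w(y)=a^2+|ze^{\mathrm ik\eta s(y)}-1|^2.$$

On each of $(-\pi,0)$ and $(0,\pi)$, substitute $\theta=k\eta s(y)+\arg z$ modulo $2\pi$. Within either interval, the preimages of a given $\theta$ are spaced $2\pi/(|k|\eta)$ apart. By the large sieve, the sum of $|g|^2$ over them is at most $|k|(2+\eta)\|g\|^2$. Therefore

$$\int\frac{|g|^2}{w}\frac{dy}{2\pi}\le\frac{2|k|(2+\eta)\|g\|^2}{2\pi|k|\eta}\int_{-\pi}^{\pi}\frac{d\theta}{a^2+2-2\cos\theta}\le\frac{2+\eta}{\eta a}\|g\|^2,$$

since the last integral equals $2\pi/(a\sqrt{a^2+4})$. Cauchy–Schwarz gives

$$\|g\|^4=|\langle g,G\rangle|^2\le\int\frac{|g|^2}{w}\frac{dy}{2\pi}\cdot\int w|G|^2\frac{dy}{2\pi},$$

which proves (6).

**Operators in any dimension.** By the spectral theorem, (6) remains true with $\Pi_i\otimes I$ in place of $\Pi_i$ and $u_i\otimes Z$ in place of $zu_i$, for any unitary $Z$.

Write $U_i=U_{F_i}$. Decompose $L_0^2(\mu)=\bigoplus_jH_j$, where $H_j$ is spanned by the modes whose first nonzero frequency pair is the $j$-th. Each $H_j$ is invariant under $U_1$ and $U_2$. It is the tensor product of $L_0^2(\mathbb T^2)$ with the $L^2$ space of the later pairs.

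The Hilbert–Schmidt operators on $L_0^2(\mu)$ form the space $\bigoplus_jH_j\otimes\overline{L_0^2(\mu)}$. On each summand, conjugation by $U_i$ acts as $u_i$ on the factor $L_0^2(\mathbb T^2)$, tensored with a unitary. Let $\widehat\Pi_i$ act as $\Pi_i$ on that factor, so that $\widehat\Pi_1+\widehat\Pi_2=I$. Summing (6) over $j$ and optimizing $a$ gives

$$\|\widehat\Pi_iX\|_{\rm HS}^2\le\frac{2(2+\eta)}{\eta}\|X\|_{\rm HS}\,\|U_iXU_i^*-X\|_{\rm HS}.$$

Let $X=Q$ be an orthogonal projection of rank $r$ in $L_0^2(\mu)$, and put $\Delta_i=\|(I-Q)U_iQ\|_{\rm HS}$. Summing over $i$ gives $r\le2(2+\eta)\eta^{-1}\sqrt{2r}\,(\Delta_1+\Delta_2)$. Consequently

$$\sum_{i=1}^2\|(I-Q)U_iQ\|_{\rm HS}^2\ge\frac{\eta^2}{16(2+\eta)^2}\,r. \tag{7}$$

If $\mathbf C_\varphi$ is singular, (a) is trivial. Otherwise $P_0$ has rank $M$. Since $\mathbf h_1\sim\mu$, Lemma 1(a) and (7) with $Q=P_0$ prove (a), and hence the lower bound in (c).

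**Deleting the layers.** The identity feature map has covariance $\mathbf I/2$, with trace $d/2$. With $\mathbf A_i=\mathbf I$, each layer contributes

$$\frac d4\,\mathbb E|e^{\mathrm i\eta s}-1|^2\le\frac d4\cdot\frac{\pi^2\eta^2}{12}.$$

This proves (b).

**Matching features.** Put $g_\eta=(e^{\mathrm i\eta s}-\mathbb Ee^{\mathrm i\eta s})/\eta$ and $g_0=\mathrm is$. These functions are 1-Lipschitz and bounded by $\pi$. For $0<\tau\le1$, use for each pair of angles the real and imaginary parts of

$$e^{\mathrm ix},\qquad e^{\mathrm iy},\qquad\tau e^{\mathrm ix}g_\eta(y),\qquad\tau e^{\mathrm iy}g_\eta(x).$$

Each layer maps the first two functions into the span of the four, so they are predicted exactly. The last two change by $O(\tau\eta)$, and we predict them by their previous values. The total variance per pair lies in $[2,2+2\pi^2]$. Thus $R(\varphi)=O(\tau^2\eta^2)$.

Since $g_\eta$ has a corner, it has a nonzero Fourier coefficient at some $l$ with $|l|\ge2$. Inspecting the modes $(\pm1,\pm l)$ and $(\pm l,\pm1)$ shows that the eight real features are linearly independent. They have mean zero. At $\tau=1$ their covariance is therefore positive definite and continuous in $\eta\in[0,1]$, so its smallest eigenvalue has an absolute positive lower bound.

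Different pairs of angles are independent. Hence $\kappa(\varphi)\le C_0/\tau^2$ for an absolute constant $C_0$. Take $\tau^2=C_0/\kappa$ if $\kappa\ge C_0$, and use (b) otherwise. ∎

### Proof of Theorem 2

**Lower bound.** Normalize $\operatorname{tr}\mathbf C_\varphi=1$, and let $T$ be as in Lemma 1. Let $\lambda_1\ge\dots\ge\lambda_r>0$ be the nonzero eigenvalues of $TT^*$, with orthonormal eigenvectors $e_l$. Let $Q_j$ project onto the span of $e_1,\dots,e_j$, and put $\tau_j=\sum_{l>j}\lambda_l$.

Write $\varepsilon^2=L_B(\varphi)$. Optimal operators satisfy $\|U_iT-T\mathbf A_i^\top\|_{\rm HS}\le\varepsilon$. Put $N=\lceil2/\eta\rceil\le3/\eta$ and $\beta=B^N$. Telescoping gives $\|U_i^NT-T(\mathbf A_i^\top)^N\|_{\rm HS}\le N\beta\varepsilon$, so

$$\|(I-Q_j)U_i^NT\|_{\rm HS}\le\beta\,(N\varepsilon+\sqrt{\tau_j}). \tag{8}$$

Fix $1\le j\le r$ and apply (7) with step size $N\eta\ge2$. For one of the two values of $i$, the numbers $w_l=\|(I-Q_j)U_i^Ne_l\|^2\in[0,1]$ satisfy $\sum_{l\le j}w_l\ge j/128$. With $q=\lceil j/256\rceil$, we obtain

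$$\|(I-Q_j)U_i^NT\|_{\rm HS}^2\ge\sum_{l\le j}\lambda_lw_l\ge\frac{\tau_{j-q}-\tau_j}{128}. \tag{9}$$

Indeed, if $j\ge256$, the total weight is at least $q$, so the sum is at least $\lambda_{j-q+1}+\dots+\lambda_j$. If $j<256$, then $q=1$ and the sum is at least $\lambda_j/128$.

Put $\sigma_j=\sqrt{\tau_j}+N\varepsilon$. Equations (8) and (9) give $\sigma_{j-q}\le13\beta\sigma_j$. Starting from $j=r\le M$, the index reaches 0 in at most $1+256\log M$ steps. Since $\sigma_0\ge1$ and $\sigma_r=N\varepsilon$,

$$\varepsilon\ge\frac\eta3\big(13B^{3/\eta}\big)^{-1-256\log M}.$$

Squaring gives the stated bound.

**Upper bound.** Fix a real function $u$ with mean 0 and variance 1. Let $J$ be the largest integer with $2^{J+1}-1\le M$, so that $2^J>M/4$. For each word $w=i_1\cdots i_k$ in $\{1,2\}$ of length $k\le J$, use the feature

$$\varphi_w=B^{-k}U_{i_1}\cdots U_{i_k}u,$$

and pad with zeros. For $k<J$ we have $U_i\varphi_w=B\varphi_{iw}$. Predict those features exactly, and predict the others by zero. Each $\mathbf A_i$ is then $B$ times a partial permutation matrix. The total variance is at least 1, and the loss is

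$$2\cdot2^JB^{-2J}\le2(M/4)^{1-2\log_2B}.\qquad∎$$

### Proof of Lemma 2

**Reduction to quadratic targets.** By Sard's theorem, adding an arbitrarily small constant to $f_1$ makes the zero set $Z$ of $v_1$ discrete. Fix such an $f_1$. Cover $\mathbb R^d\setminus Z$ by countably many flow boxes $\Omega$, each with a function $t\in C^\infty(\mathbb R^d)$ satisfying $v_1\cdot\nabla t=1$ on $\Omega$. For a smooth field $a$ with compact support in $\Omega$, put

$$q(a)=(a\cdot\nabla t)\,a.$$

The fields $q(a)$ span all smooth fields $w$ with compact support in $\Omega$. Indeed, polarization yields $(a\cdot\nabla t)b+(b\cdot\nabla t)a$. This equals $w$ when $b=w-\frac12(w\cdot\nabla t)v_1$ and $a=\chi v_1$, where $\chi\in C_c^\infty(\Omega)$ equals 1 on the support of $w$.

Fix $a$ and an open neighborhood $\mathcal N$ of $q(a)$. The set of $f_2$ for which $\mathrm{Lie}(v_1,v_2)$ meets $\mathcal N$ is open. We show below that it is dense.

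This suffices. Apply Baire's theorem over all boxes, a countable dense set of fields $a$ in each box, and a countable neighborhood base at each $q(a)$. For a dense set of $f_2$, the closed Lie algebra then contains every $q(a)$. A partition of unity shows that these pairs are generating.

**An oscillatory perturbation.** Given $f_2$ and an order $r$, put

$$\tilde v_2=v_2+\lambda^{-r-1}\cos(\lambda t)\,a.$$

Since $\mathrm{Norm}$ is a diffeomorphism onto its image, this comes from a compactly supported perturbation of $f_2$. That perturbation tends to zero in $C^r$ as $\lambda\to\infty$.

Let $\mathcal T_J$ consist of the expressions $\sum_{|j|\le J}e^{\mathrm ij\lambda t}b_j$. Here each $b_j$ is a polynomial in $1/\lambda$ whose coefficients are smooth complex fields, supported in $\operatorname{supp}a$ when $j\ne0$. Then $\lambda^{-1}[\mathcal T_1,\mathcal T_1]\subset\mathcal T_2$. The operator $X=\lambda^{-1}[v_1,\cdot\,]$ satisfies

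$$X(e^{\mathrm ij\lambda t}b_j)=e^{\mathrm ij\lambda t}\big(\mathrm ij\,b_j+\lambda^{-1}[v_1,b_j]\big). \tag{10}$$

Choose $\nu\ge r+2$ divisible by 4. Put $Y=\lambda^{r+1}X^\nu\tilde v_2$ and $Y'=-XY$. By (10),

$$Y\in\cos(\lambda t)a+\lambda^{-1}\mathcal T_1,\qquad Y'\in\sin(\lambda t)a+\lambda^{-1}\mathcal T_1.$$

Direct computation gives $[\cos(\lambda t)a,\sin(\lambda t)a]=\lambda q(a)$. Hence

$$\lambda^{-1}[Y,Y']\in q(a)+\lambda^{-1}\mathcal T_2.$$

**Removing the oscillations.** Let $\mathcal P=(1+X^2)(1+X^2/4)$. By (10), each application of $\mathcal P$ gains a factor $\lambda^{-1}$ on the terms with $j=\pm1,\pm2$. It changes the term with $j=0$ by $O(\lambda^{-2})$. So for every integer $\sigma\ge0$,

$$\mathcal P^\sigma\big(\lambda^{-1}[Y,Y']\big)=q(a)+O(\lambda^{-1})\quad\text{in }C^\sigma\text{ on compact sets}.$$

The left side belongs to $\mathrm{Lie}(v_1,\tilde v_2)$. It lies in $\mathcal N$ if we take first $\sigma$ and then $\lambda$ large. Since $r$ was arbitrary, density follows. ∎

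### Proof of Lemma 3

**A limiting functional.** Extend $\rho_n$ by zero, and each $W_g$ by the identity, to $L^2(\mathbb R^d)$. Fix a free ultrafilter and define $\Lambda(T)=\lim\operatorname{tr}(\rho_nT)$ along it, for bounded $T$.

On compact operators, $\Lambda(T)=\operatorname{tr}(\rho T)$ for a positive trace-class operator $\rho$ supported on $L^2(O)$. Put

$$\omega(T)=\Lambda(T)-\operatorname{tr}(\rho T).$$

The functional $\omega$ vanishes on compact operators. It is also positive. Indeed, for $T\succeq0$ and finite-rank projections $Q\uparrow I$,

$$\omega(T)=\omega\big((I-Q)T(I-Q)\big)\ge-\|T\|\operatorname{tr}\big((I-Q)\rho\big)\to0.$$

Call $T$ *stable* if $W_{e_n}TW_{e_n}^*\to T$ in norm whenever diffeomorphisms $e_n$ of $O$ tend to the identity. Write $g_n=e_n\circ g$, so that $W_{g_n}=W_gW_{e_n}$. The hypothesis then gives $\Lambda(W_gTW_g^*)=\Lambda(T)$ for stable $T$ and $g\in\mathcal G$.

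Compact operators are stable, because $W_{e_n}\to I$ strongly. Hence $\rho$ commutes with every $W_g$, $g\in\mathcal G$, and

$$\omega(W_gTW_g^*)=\omega(T)\qquad(T\text{ stable},\ g\in\mathcal G). \tag{11}$$

**Stable high-frequency tests.** For a symmetric positive definite matrix $S$ with determinant 1, put

$$a_S(\xi)=\log\frac{1+\|S\xi\|^2}{1+\|\xi\|^2}.$$

This symbol is bounded, and its gradient vanishes at infinity. We claim that $\psi\,a_S(D)\chi$ is stable for $\psi,\chi\in C_c^\infty(O)$.

Choose $\zeta\in C_c^\infty(O)$ equal to 1 near both supports. For large $n$, replacing $e_n$ by $\tilde e_n=\mathrm{id}+\zeta\,(e_n-\mathrm{id})$ does not change the conjugated operator. The maps $\tilde e_n$ are then diffeomorphisms of $\mathbb R^d$ that tend to the identity in the global $C^2$ norm. In particular, $\psi\circ\tilde e_n\to\psi$ and $\chi\circ\tilde e_n\to\chi$ uniformly.

Let $H_S$ be the operator with quadratic form $\|u\|^2+\|S\nabla u\|^2$ on the Sobolev space $H^1(\mathbb R^d)$. The chain rule gives

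$$e^{-\delta_n}H_S\le W_{\tilde e_n}H_SW_{\tilde e_n}^*\le e^{\delta_n}H_S,\qquad\delta_n\to0,$$

and the same holds for $H_{\mathbf I}$. Since $a_S(D)=\log H_S-\log H_{\mathbf I}$, monotonicity of the logarithm gives

$$\|W_{\tilde e_n}a_S(D)W_{\tilde e_n}^*-a_S(D)\|\le2\delta_n.$$

This proves the claim.

**Local affine invariance.** Fix a ball $\mathbb B$ with closure in $O'$, and take its center as the origin. Since $d\ge2$, a divergence-free affine field is the divergence of a smooth antisymmetric matrix field. Cutting off that matrix field gives a divergence-free field that agrees with the original on $\mathbb B$ and is supported in a slightly larger ball. Two consequences follow:

- Every sufficiently small translation agrees with an element of $\mathcal G$ on a given compact subset of $\mathbb B$.
- Every $S$ as above, being the exponential of a trace-free matrix, agrees with an element of $\mathcal G$ near the origin.

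For $\psi\in C_c^\infty(\mathbb B)$, define $\ell_S(\psi)=\omega(\psi\,a_S(D))$. This is a distribution. By compactness of commutators, it equals $\omega(\psi\,a_S(D)\chi)$ for any cutoff $\chi$ equal to 1 on $\operatorname{supp}\psi$. Applying (11) to small translations shows that $\ell_S$ has zero gradient. Therefore $\ell_S(\psi)=c(S)\int\psi$ for a constant $c(S)$.

Now take $\psi,\chi$ supported close to the origin, and apply (11) to the map $S$. Conjugation replaces $\psi$ by $\psi\circ S$, which has the same integral. It replaces the symbol by $a_S(S^{-1}\xi)=-a_{S^{-1}}(\xi)$. Thus

$$c(S)+c(S^{-1})=0. \tag{12}$$

**No mass escapes to high frequencies.** Choose two such matrices $S_1,S_2$ with no common eigenvector, and put $a=\sum_{j=1}^2(a_{S_j}+a_{S_j^{-1}})$. Cauchy–Schwarz gives

$$\|S_j\xi\|\,\|S_j^{-1}\xi\|\ge\|\xi\|^2,$$

with equality only for eigenvectors of $S_j$. By compactness of the unit sphere, $a\ge c_0>0$ outside some ball.

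Let $\chi\in C_c^\infty(\mathbb B)$ be real. The negative part of $a-c_0$ is bounded and compactly supported. So $\chi(a(D)-c_0)\chi$ is a positive operator minus a Hilbert–Schmidt operator. Using (12),

$$0=\omega(\chi^2a(D))=\omega(\chi\,a(D)\chi)\ge c_0\,\omega(\chi^2).$$

Hence $\omega(\mathbf 1_E)=0$ for every compact $E\subset O'$. Also

$$\omega(I-\mathbf 1_E)\le\Lambda(I-\mathbf 1_E)\le K|O\setminus E|.$$

Exhausting $O'$ gives $\omega(I)=0$, that is, $\operatorname{tr}\rho=1$.

**The remaining mass lies on constants.** Let $\mathcal E$ be an eigenspace of $\rho$ with positive eigenvalue. It is finite-dimensional and $\mathcal G$-invariant. For every sufficiently small ball $\mathbb B\subset O'$, we have $\|\mathbf 1_{\mathbb B}u\|\le\|u\|/4$ for all $u\in\mathcal E$.

If $g\in\mathcal G$ is supported in $\mathbb B$, then $\|W_g^ku-u\|\le\|u\|/2$ on $\mathcal E$ for every $k$. So every eigenvalue $z$ of the unitary $W_g|_{\mathcal E}$ satisfies $|z^k-1|\le1/2$ for all $k$. This forces $z=1$, so $g$ fixes every $u\in\mathcal E$.

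Such maps $g$ realize all small translations on any smaller concentric ball. Hence each $u\in\mathcal E$ is almost everywhere constant on $\mathbb B$, and by connectedness on $O'$. Since $\operatorname{tr}\rho=1$, the operator $\rho$ is the projection onto the constants. Thus $\langle1,\rho_n1\rangle\to1$ along every free ultrafilter, which proves the lemma. ∎

### Proof of Theorem 3

**Setting up a contradiction.** Let $p$ be the density of $\mu$. Mollifying $\log p$ and renormalizing changes $p$ by a factor bounded above and below. It changes losses and variances by at most that factor. After enlarging $\kappa$, we may therefore assume that $p$ is smooth.

By Lemma 2, it suffices to show that every generating pair $(f_1,f_2)$ has a neighborhood on which the conclusion holds. Otherwise there are $f_{i,n}\to f_i$, step sizes $\eta_n\to0$, and features $\varphi_n$ of dimension $M_n$ satisfying (5), with

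$$L(\varphi_n)=o(\eta_n^2).$$

The fields $f_{i,n}\circ\mathrm{Norm}$ converge to $v_i$ in every global $C^r$ norm. For large $n$, the layers $F_{i,n}$ are diffeomorphisms.

Let $P_n$ and $\Delta_n$ be as in Lemma 1. Put

$$\rho_n=\frac{P_n}{M_n+1},\qquad\delta_n(U)=\frac{\Delta_n(U)}{\sqrt{M_n+1}}.$$

By (5), the integral kernel of $P_n$ satisfies

$$P_n(\mathbf h,\mathbf h)=1+\big\|\mathbf C_{\varphi_n}^{-1/2}(\varphi_n(\mathbf h)-\mathbb E\varphi_n)\big\|^2\le4\kappa(M_n+1). \tag{13}$$

**From layers to flows.** For a diffeomorphism $g$, let $r_g=d(g_*\mu)/d\mu$. Since $\log p$ is Lipschitz, $|\log r_{F_{i,n}}|\le C\eta_n$. Hence $\|U_{F_{i,n}}^{\pm1}\|\le e^{C\eta_n}$, and the law of $\mathbf h_1$ is within a factor $e^{C\eta_n}$ of $\mu$. Lemma 1(a) now gives $\delta_n(U_{F_{i,n}})=o(\eta_n)$ for both layers. By Lemma 1(b), for every fixed $t\ge0$,

$$\delta_n\big(U_{F_{i,n}}^{\pm\lfloor t/\eta_n\rfloor}\big)\to0,$$

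and these powers have bounded norms.

Let $\Gamma$ be the group generated by the flows of $v_1$ and $v_2$. By the product formula and Lemma 1(b), every $g\in\Gamma$ is a limit of diffeomorphisms $g_n$ with $\delta_n(U_{g_n})\to0$. A diagonal argument extends this to every $g$ in the closure $\overline\Gamma$. Since the pair is generating, Appendix A shows that $\overline\Gamma$ contains the flows of all smooth fields with compact support in $\mathbb R^d\setminus Z$.

**Passing to unitary operators.** Suppose that $g\in\overline\Gamma$ preserves $\mu$, and take $g_n$ as above. Then $r_{g_n}\to1$ pointwise, and hence in $L^1(\mu)$ by Scheffé's lemma. The operator $W_{g_n}u=(r_{g_n}^{-1/2}u)\circ g_n$ is unitary on $L^2(\mu)$. By (13),

$$\frac{\|(U_{g_n}-W_{g_n})P_n\|_{\rm HS}^2}{M_n+1}\le4\kappa\int\big(\sqrt{r_{g_n}}-1\big)^2d\mu\le4\kappa\|r_{g_n}-1\|_{L^1(\mu)}\to0.$$

Thus $\delta_n(W_{g_n})\to0$. Lemma 1(c) gives $\|W_{g_n}\rho_nW_{g_n}^*-\rho_n\|_1\to0$.

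**Applying rigidity.** Write $\mathbf h=(x,\mathbf h')$ with $x\in\mathbb R$, and define

$$\Theta(x,\mathbf h')=\Big(\int_0^xp(t,\mathbf h')\,dt,\ \mathbf h'\Big).$$

This is a diffeomorphism onto an open set $O$, and it carries $\mu$ to Lebesgue measure on $O$. Since $d\ge2$, the set $O'=\Theta(\mathbb R^d\setminus Z)$ is connected and has full measure.

In these coordinates, the unitaries above are those of Lemma 3. Every element of $\mathcal G$ corresponds to a $\mu$-preserving element of $\overline\Gamma$, and (13) supplies $K=4\kappa$. Lemma 3 therefore gives $\langle1,\rho_n1\rangle\to1$. But

$$\langle1,\rho_n1\rangle=\frac1{M_n+1}\le\frac12,$$

which is a contradiction. ∎

### Proof of Proposition 1

Fix $J$ and put $S(\mathbf h)=\{\mathbf h,F\mathbf h,\dots,F^{J-1}\mathbf h\}$. Partition $\mathbb R^d$ into cubes of side $\varrho$. Give each cube an independent uniform label in $[0,1]$ and an independent uniform sign. Let $\psi(\mathbf h)$ be the sign of the cube with the least label among those that meet $S(\mathbf h)$.

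**Small loss.** By injectivity, either $S(F\mathbf h)=S(\mathbf h)$, or the points $\mathbf h,\dots,F^J\mathbf h$ are distinct. In the second case they lie in distinct cubes once $\varrho$ is small. The selected cube then changes only if the least label is at an endpoint, which has probability $2/(J+1)$. Averaging over $\mathbf h$, the labels and the signs,

$$\limsup_{\varrho\to0}\mathbb E|\psi(F\mathbf h)-\psi(\mathbf h)|^2\le\frac8{J+1}.$$

**Nearly white covariance.** Let $\mathbf h,\mathbf h'\sim\mu$ be independent. Since $\mu$ is atomless and $F$ is injective, $S(\mathbf h)$ and $S(\mathbf h')$ are almost surely disjoint. So the probability $\pi_\varrho$ that they meet a common cube tends to zero. For independent copies $\psi_1,\dots,\psi_M$ of $\psi$ and $a\ne b$,

$$\mathbb E\Big(\int\psi_a\,d\mu\Big)^2\le\pi_\varrho,\qquad\mathbb E\Big(\int\psi_a\psi_b\,d\mu\Big)^2\le\pi_\varrho.$$

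Put $\varphi=M^{-1/2}(\psi_1,\dots,\psi_M)$. Take $J$ large and then $\varrho$ small. By Markov's inequality, some realization has all the required properties. ∎
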